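\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Lt}{\hat{\mathcal{L}}_t}
\newcommand{\one}{\mathbf{1}}

\title{Kernel Learning in Heterogeneous Networks:\\ A Convergence Proof Without Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Pradhan, Bedi, Koppel, and Rajawat on decentralized kernel regression under proximity constraints. It states that a compressed stochastic primal-dual method is feasible on average and has optimality gap $\cO(T^{-1/2}+\alpha)$ after $T$ steps, where $\alpha$ measures the compression. We derive both conclusions from one regret inequality. Comparing the iterates with the optimum, moved toward a strictly feasible point, bounds the gap. Comparing them with their own mean, moved in the same way, gives feasibility. The proof needs no strong duality, no optimal multiplier, and no bound on the dual iterates. It concerns the Lagrangian gradient step that the original proof analyzes. The per-agent formula printed for that step omits a term, and a two-agent example shows that the theorem is false without it.
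\end{abstract}

\section{Introduction}\label{sec:intro}
Agents in a network who observe different data streams may benefit from learning similar models, even when a common model would serve them poorly. Pradhan, Bedi, Koppel, and Rajawat \cite{halk} pose this task in a reproducing kernel Hilbert space (RKHS), using the proximity constraints of \cite{proximity}. Their method, Heterogeneous Adaptive Learning with Kernels (HALK), takes stochastic primal-dual steps on a slightly tightened problem and compresses each function after each step. Their central result \cite[Thm.~2]{halk} is that the constraints hold on average while the average sub-optimality is $\cO(T^{-1/2}+\alpha)$.

The proof in \cite{halk} rests on four lemmas and on strong duality in the RKHS. It takes a saddle point of the tightened problem, bounds the multiplier of that saddle point, and deduces a sensitivity bound for the optimal value. It then perturbs the multiplier to isolate one constraint. This note avoids all of these steps.
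\begin{itemize}
\item Feasibility is proved by using the algorithm's own mean iterate as the comparator. By Jensen's inequality, the mean is at least as good as the iterates on average, in the objective and in every constraint. The objective therefore cancels from the regret inequality, and no optimal solution or multiplier is needed to bound it from below.
\item The same inequality, with the optimum in place of the mean, bounds the optimality gap. The solution of the tightened problem never appears.
\item Compression is handled by one elementary inequality, without a projected gradient.
\end{itemize}
The whole proof is in Appendices \ref{app:thm} and \ref{app:lemma}.

\begin{table*}[t]
\centering
\begin{tabular}{|cccl|}
\hline
Reference & Average violation & Compression & Tool that controls the violation\\
\hline
\cite{ynw} & $\cO(T^{-1/2})$ & no & multi-step drift bound on the dual iterates\\
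\cite{madavan} & $\cO(T^{-1/2})$ & no & saddle point and moment bound on the dual iterates\\
\cite{yll} & $\cO(T^{-1/2}\log T)$ & no & exponential potential and adaptive dual regularizer\\
\cite{csoa} & zero & no & primal-dual solution of the tightened problem\\
\cite{halk} & zero & yes & primal-dual solution of the tightened problem\\
\textbf{This note} & zero & yes & Jensen's inequality and one convex combination\\
\hline
\end{tabular}
\caption{Proof techniques for primal-dual methods with stochastic constraints.}\label{tab}
\end{table*}

{\bf Discussion of Earlier Proofs} Table \ref{tab} lists related analyses. The closest to \cite{halk} is that of Akhtar, Bedi, and Rajawat \cite{csoa}, who treat the Euclidean case without compression and also work with the solution of the tightened problem. Drift arguments \cite{ynw,kimlee} and exponential potentials \cite{yll} offer other routes, but they analyze different dual updates. The method of \cite{yll} needs no strict feasibility and does not claim zero violation.

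Our ingredients are classical. The regularized Lagrangian, the cancellation it produces, and the tightening of constraints come from Mahdavi, Jin, and Yang \cite{mahdavi}. Lemma \ref{lem} is the usual saddle-point subgradient estimate \cite{nedic}, of which versions appear in \cite{halk} and \cite[Lemma~2]{csoa}. Testing it on one constraint at a time follows \cite{madavan,halk}. Moving a point toward a Slater point is the device behind Robinson's error bound \cite{robinson} and behind exact penalty thresholds \cite{zangwill,mangasarian}. What we add is its application to the mean iterate inside the regret bound, which makes the two conclusions instances of one inequality.

\section{Problem Formulation}\label{sec:prob}
There are $V\ge2$ agents and a set $\cE$ of $E$ directed edges, without loops. The underlying undirected graph is connected, so $E\ge V-1$. At time $t$, agent $i$ observes $(x_{i,t},y_{i,t})\in\cX\times\reals$. The network's joint observations are i.i.d.\ over $t$, and their law may differ between agents.

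Let $\cH$ be an RKHS on $\cX$ with kernel $\kappa$, so that $f_i(x)=\langle f_i,\kappa(x,\cdot)\rangle$ for $f_i\in\cH$. For $f=(f_1,\dots,f_V)\in\cH^V$, write $\|f\|^2=\sum_i\|f_i\|^2$. Given losses $\ell_i$, proximity functions $h_{ij}$, tolerances $\gamma_{ij}$, and $\lambda>0$, put
\begin{align*}
S^t(f)&=\sum_{i}\ell_i(f_i(x_{i,t}),y_{i,t})+\frac{\lambda}{2}\|f\|^2,\\
G^t_{ij}(f)&=h_{ij}(f_i(x_{i,t}),f_j(x_{i,t}))-\gamma_{ij}.
\end{align*}
For fixed $f$, let $S(f)=\E S^t(f)$ and $G(f)=\E G^t(f)\in\reals^E$. In the notation of \cite{halk}, $G_{ij}=H_{ij}-\gamma_{ij}$. As there, all quantities are taken to be measurable and these expectations finite. The target is
\begin{equation}\label{eq:prob}
f^\star=\operatorname*{argmin}_{f\in\cH^V}S(f)\quad\text{s.t.}\quad G(f)\le0,
\end{equation}
where vector inequalities are entrywise.

\section{Algorithm Development}\label{sec:alg}
Fix a step size $\eta>0$, a margin $\nu>0$, a dual regularizer $\delta>0$, and a compression budget $\epsilon=\alpha\eta\ge0$. The sampled Lagrangian is
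\begin{equation}\label{eq:lag}
\Lt(f,\mu)=S^t(f)+\langle\mu,G^t(f)+\nu\one\rangle-\frac{\delta\eta}{2}\|\mu\|^2 .
\end{equation}
Write $f_t=(f_{1,t},\dots,f_{V,t})$ and $\mu_t\in\reals^E_+$ for the iterates, both zero at $t=1$. HALK updates them by \cite[Eqs.~(20), (28)]{halk}
\begin{align}
\tilde f_{t+1}&=f_t-\eta\nabla_f\Lt(f_t,\mu_t),\label{eq:primal}\\
\mu_{t+1}&=\big[\mu_t+\eta\nabla_\mu\Lt(f_t,\mu_t)\big]_+ .\label{eq:dual}
\end{align}
Each agent then prunes its kernel expansion by matching pursuit. The only property of the pruning that we use is
\begin{equation}\label{eq:comp}
\|f_{i,t+1}-\tilde f_{i,t+1}\|\le\epsilon .
\end{equation}
By the reproducing property, the gradient in \eqref{eq:primal} has blocks
\begin{align}
\nabla_{f_i}\Lt={}&\ell_i'\,\kappa(x_{i,t},\cdot)+\lambda f_i
+\!\!\sum_{j:(i,j)\in\cE}\!\!\mu_{ij}\,\partial_1h_{ij}\,\kappa(x_{i,t},\cdot)\nonumber\\
&+\!\!\sum_{j:(j,i)\in\cE}\!\!\mu_{ji}\,\partial_2h_{ji}\,\kappa(x_{j,t},\cdot).\label{eq:grad}
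\end{align}
Here $\ell_i'$ and $(\partial_1h_{ij},\partial_2h_{ij})$ are any subgradients of $\ell_i$ and $h_{ij}$ at the arguments appearing in $S^t$ and $G^t_{ij}$.

\begin{remark}[The printed update]\label{rem:grad}\normalfont
The expanded formulas \cite[Eqs.~(17), (21)]{halk} lack the last sum in \eqref{eq:grad}. The proof in \cite{halk} needs the full gradient, since its Lemma~4 applies the subgradient inequality for $\Lt$. Appendix \ref{app:example} shows that the theorem is false if the sum is omitted, so we keep it. Agent $i$ already receives $x_{j,t}$, and needs only one more scalar from each neighbor.

The shorter formula is correct in the fully symmetric case, where neighbors share their features, $\gamma_{ij}=\gamma_{ji}$, and $h_{ij}=h_{ji}$ is symmetric and differentiable. Then $\mu_{ij,t}=\mu_{ji,t}$, and the shorter formula equals \eqref{eq:grad} for the edge set with one orientation of each link. Our proof covers this case, because $\cE$ need not be symmetric.
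\end{remark}

\section{Convergence Analysis}\label{sec:conv}
We use the assumptions of \cite{halk}, except for compactness of the data domain, which is not needed.

\begin{assumption}\label{a1}
$X:=\sup_{x\in\cX}\sqrt{\kappa(x,x)}$ is finite.
\end{assumption}
\begin{assumption}\label{a2}
Each $\ell_i(\cdot,y)$ is convex and $C$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a3}
Each $h_{ij}$ is convex on $\reals^2$ and $L_h$-Lipschitz in each argument.
\end{assumption}
\begin{assumption}\label{a4}
$G(f^\dagger)\le-\xi\one$ for some $f^\dagger$ and some $\xi>0$.
\end{assumption}
\begin{assumption}\label{a5}
The iterates $f_t$ and the points $f^\star,f^\dagger$ lie in $\cB=\{f:\|f_i\|\le R\text{ for all }i\}$.
\end{assumption}

In \cite{halk}, $h_{ij}$ is convex, symmetric, and Lipschitz in its first argument, which gives Assumption \ref{a3}. The inclusion $f^\dagger\in\cB$ is used there in the proof of Lemma~1. Define
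\begin{gather*}
L=CX+\lambda R,\qquad q=2VRL/\xi,\\
K=8VX^2C^2+4V\lambda^2R^2+2EK_1+2EL_h^2X^2R^2 .
\end{gather*}
In \cite{halk}, $K_1$ is an unspecified finite constant. Here any $K_1\ge M^2+R^2/2$ will do, where
\[
M=\xi+\max_{(i,j)\in\cE}\ \max_{|a|,|b|\le XR}|h_{ij}(a,b)-\gamma_{ij}| .
\]
The quantities to be bounded are
\[
\bar S=\frac1T\sum_{t=1}^T\E S(f_t),\qquad \bar G=\frac1T\sum_{t=1}^T\E G(f_t).
\]

\begin{thm}[{\cite[Thm.~2]{halk}}]\label{thm}
Under Assumptions \ref{a1}--\ref{a5}, run \eqref{eq:primal}--\eqref{eq:comp} with $\eta=T^{-1/2}$ and $\nu=\zeta T^{-1/2}+\Lambda\alpha$, where
\begin{equation}\label{eq:zeta}
\zeta\ge\tfrac12\big[R^2+(1+\delta)(2+8q^2)+K\big],\quad\Lambda\ge4VR,
\end{equation}
and where
\begin{equation}\label{eq:side}
\nu\le\xi,\qquad 4EL_h^2X^2+2\delta^2\eta^2\le\delta .
\end{equation}
Then:
\begin{enumerate}
\item[(i)] $\bar S-S(f^\star)\le(1+q)\nu=\cO(T^{-1/2}+\alpha)$;
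\item[(ii)] $\bar G_{ij}\le0$ for every $(i,j)\in\cE$.
\end{enumerate}
\end{thm}

The thresholds \eqref{eq:zeta} are those of \cite{halk}. The conditions \eqref{eq:side} are weaker than two that \cite{halk} imposes during its proof: $\nu\le\xi/2$ in its Lemma~1, and $8VEL_h^2X^2+2E\delta^2\eta^2\le\delta$ in its Appendix~B. Our condition on $\delta$ holds, for instance, when $\delta=8EL_h^2X^2$ and $T\ge4\delta$.

In particular, a small gap $\varepsilon$ is reached with $T=\cO(\varepsilon^{-2})$ and $\alpha$ proportional to $\varepsilon$. The bound on dictionary size in \cite[Thm.~1]{halk} is a separate statement, which we neither use nor reprove.

Theorem \ref{thm} is proved in Appendix \ref{app:thm} from the following regret inequality, which is proved in Appendix \ref{app:lemma}.

\begin{lemma}\label{lem}
In the setting of Theorem \ref{thm}, let $u\in\cB$ and $\mu\in\reals_+^E$ be deterministic, with $G(u)\le-\nu\one$ and $\|\mu\|\le1+q$. Then
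\begin{equation}\label{eq:regret}
\bar S+\langle\mu,\bar G+\nu\one\rangle\le S(u)+\nu .
\end{equation}
\end{lemma}

The constant $q$ is a price. Moving toward $f^\dagger$ repairs a constraint violation at an objective cost of at most $q$ per unit, whereas \eqref{eq:regret} can charge the algorithm $1+q$ per unit. The difference forces feasibility.

\section{Conclusion}
Both guarantees for HALK follow from one regret inequality, evaluated at the optimum and at the mean iterate after each is moved toward a Slater point. The kernel enters only through bounds on the sampled constraints and subgradients. Matching pursuit enters only through \eqref{eq:comp}, so any compression rule with that accuracy and bounded iterates has the same guarantees.

\appendices

\section{Proof of Theorem \ref{thm}}\label{app:thm}
On $\cB$, each block $\ell_i'\kappa(x_{i,t},\cdot)+\lambda f_i$ of $\nabla S^t$ has norm at most $L$, so
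\begin{equation}\label{eq:lip}
\|\nabla S^t\|\le\sqrt V L .
\end{equation}
Since $\cB$ has diameter $2\sqrt VR$, any two values of $S$ on $\cB$ differ by at most $2VRL=q\xi$.

Let $g\in\cB$ be deterministic, with $G(g)\le w\one$ for some $w\ge0$. Put
\[
\theta=\frac{w+\nu}{w+\xi}\in[0,1],\qquad u=(1-\theta)g+\theta f^\dagger\in\cB .
\]
Convexity gives
\begin{align*}
G(u)&\le\big((1-\theta)w-\theta\xi\big)\one=-\nu\one,\\
S(u)&\le S(g)+\theta q\xi\le S(g)+q(w+\nu).
\end{align*}
By Lemma \ref{lem}, every $\mu\ge0$ with $\|\mu\|\le1+q$ therefore satisfies
\begin{equation}\label{eq:key}
\bar S+\langle\mu,\bar G+\nu\one\rangle\le S(g)+q(w+\nu)+\nu .
\end{equation}

For (i), take $g=f^\star$, $w=0$, and $\mu=0$.

For (ii), suppose that the largest entry $w$ of $\bar G$ is positive. Take $g=\frac1T\sum_{t=1}^T\E f_t$, a deterministic point of $\cB$. Jensen's inequality gives $S(g)\le\bar S$ and $G(g)\le\bar G\le w\one$. Let $\mu$ equal $1+q$ on one edge where $\bar G$ equals $w$, and $0$ elsewhere. Then \eqref{eq:key} yields
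\[
(1+q)(w+\nu)\le q(w+\nu)+\nu,
\]
that is, $w\le0$, a contradiction. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem}}\label{app:lemma}
Write $z_t=(f_t,\mu_t)$, $z=(u,\mu)$, and $d_t=(\nabla_f\Lt,-\nabla_\mu\Lt)$ evaluated at $z_t$.

\emph{Size of a step.} On $\cB$ we have $|f_i(x)|\le XR$, so $|G^t_{ij}+\nu|\le M$. Also $\|\nabla G^t_{ij}\|^2\le2L_h^2X^2$, as only blocks $i$ and $j$ are nonzero. By \eqref{eq:lip}, Cauchy--Schwarz, and $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$,
\begin{align*}
\|\nabla_f\Lt\|^2&\le2VL^2+4EL_h^2X^2\|\mu_t\|^2,\\
\|\nabla_\mu\Lt\|^2&\le2EM^2+2\delta^2\eta^2\|\mu_t\|^2 .
\end{align*}
With $K_0=2VL^2+2EM^2$, condition \eqref{eq:side} gives
\begin{equation}\label{eq:size}
\|d_t\|^2\le K_0+\delta\|\mu_t\|^2 .
\end{equation}

\emph{Effect of a step.} Apply $\|a\|^2\le\|b\|^2+2\langle a-b,a\rangle$ to $a=f_{i,t+1}-u_i$ and $b=\tilde f_{i,t+1}-u_i$. Since $\|a-b\|\le\epsilon$ and $\|a\|\le2R$, compression adds at most $4R\epsilon$ to each agent's squared distance from $u_i$. The projection in \eqref{eq:dual} does not increase the distance to $\mu$. Hence
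\[
\|z_{t+1}-z\|^2\le\|z_t-\eta d_t-z\|^2+4VR\epsilon .
\]
Because $\Lt$ is convex in $f$ and concave in $\mu$,
\[
\Lt(f_t,\mu)-\Lt(u,\mu_t)\le\langle d_t,z_t-z\rangle .
\]
Expanding the square and using \eqref{eq:size}, we obtain
\begin{align}
\Lt(f_t,\mu)-\Lt(u,\mu_t)\le{}&\frac{\|z_t-z\|^2-\|z_{t+1}-z\|^2}{2\eta}\nonumber\\
&+\frac\eta2\big(K_0+\delta\|\mu_t\|^2\big)+2VR\alpha .\label{eq:step}
\end{align}

\emph{Averaging.} By \eqref{eq:lag}, the term $\frac{\delta\eta}{2}\|\mu_t\|^2$ occurs on both sides of \eqref{eq:step} and cancels. The sample at time $t$ is independent of $z_t$, and $z$ is deterministic, so taking expectations replaces $S^t,G^t$ by $S,G$. The resulting term $-\E\langle\mu_t,G(u)+\nu\one\rangle$ on the left is nonnegative and can be dropped. Average over $t=1,\dots,T$, using $z_1=0$, $\|u\|^2\le VR^2$, and $1/(\eta T)=\eta$:
\begin{align*}
&\bar S-S(u)+\langle\mu,\bar G+\nu\one\rangle\\
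&\qquad\le\frac\eta2\big[VR^2+K_0+(1+\delta)\|\mu\|^2\big]+2VR\alpha .
\end{align*}
Now $2VL^2\le4VC^2X^2+4V\lambda^2R^2$ and $(V-1)R^2+2EM^2\le2EK_1$, so $VR^2+K_0\le R^2+K$. Also $\|\mu\|^2\le2+2q^2$. By \eqref{eq:zeta}, the right side is at most $\zeta\eta+\Lambda\alpha=\nu$. \hfill$\blacksquare$

\section{The Example for Remark \ref{rem:grad}}\label{app:example}
This appendix is not part of the proof. It shows that (i) and (ii) cannot both hold if the last sum in \eqref{eq:grad} is dropped.

Take two agents joined in both directions, $\cX=\{1,2\}$, and $\kappa(x,x')=1$ if $x=x'$ and $0$ otherwise. Agent $i$ always observes $(x,y)=(i,1)$. Let $\ell_i(a,y)=|a-y|$, $h_{ij}(a,b)=|a-b|$, $\gamma_{ij}=1/2$, and $\lambda=1/4$. Assumptions \ref{a1}--\ref{a4} hold with $f^\dagger=0$ and $\xi=1/2$. Giving both agents the constant function $1$ is feasible, so $S(f^\star)\le1/2$ and $\|f^\star\|\le2$.

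Without the last sum, agent $i$ only ever stores the point $i$. Thus $f_{i,t}=a_{i,t}\kappa(i,\cdot)$ and $G_{ij}(f_t)=|a_{i,t}|-1/2$, and matching pursuit either keeps the function or sets it to zero.

Assumption \ref{a5} holds with $R=4$ whenever $\eta,\nu\le1/4$. Indeed, if $|a_{i,s}|\le4$ for all $s\le t$, where $t\le T$, then $\eta\mu_{ij,t}\le\frac{15}{4}\eta^2T=\frac{15}{4}$, and so
\[
|a_{i,t+1}|\le\max\{(1-\eta/4)|a_{i,t}|,\ \eta\mu_{ij,t}\}+\eta\le4 .
\]
At every time,
\[
S(f_t)\ge2-|a_{1,t}|-|a_{2,t}|=1-G_{12}(f_t)-G_{21}(f_t).
\]
Hence (ii) forces $\bar S-S(f^\star)\ge1/2$, however large $T$ is and however small $\alpha$ is. \hfill$\blacksquare$

\end{document}
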